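\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vx}{\mathbf x}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\textbf{How Much Bias Can Increment Sharing Tolerate?\\ Sharp Thresholds for Compression\\ in Multiplayer Federated Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balani, Yoon and Loizou showed that players in multiplayer federated learning can reach an equilibrium by exchanging compressed strategy increments, with no auxiliary memory. They assume that the game is $\mu$-quasi-strongly monotone and $\ell$-star-cocoercive, and that the compressor is unbiased. We determine how far unbiasedness can be relaxed on this class of games. To each compressor that commutes with scaling and has bounded second moment, we attach a \emph{defect} $\delta\in[0,1]$ that depends only on its mean. With exact gradients, increment sharing converges linearly whenever $\kappa=\ell/\mu<\delta^{-2}$. If $\kappa>\delta^{-2}+4$, then for every horizon, every number of local steps and every preset schedule of step-sizes at most $2/\ell$, there is a game with many players on which the method makes essentially no progress. It follows that such a compressor works for all $\kappa$ if and only if its mean is a symmetric positive definite linear map. With $d\ge2$ coordinates per player, the largest relative bias that any such compressor can afford, after the best positive definite correction, is $\Theta(\min\{1,\log d/\sqrt\kappa\})$. The logarithm comes from the Kalton--Peck construction in Banach space theory. For Top-$k$, the threshold $\delta^{-2}$ equals $d/(d-k)$.
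\end{abstract}

\section{Introduction}

In Multiplayer Federated Learning (MpFL) \cite{yoon}, each client has its own strategy and its own objective, and the clients look for an equilibrium. In each round, every player takes local gradient steps with the other strategies frozen, and a server then circulates the results. The size of these messages makes compression attractive.

Balani, Yoon and Loizou \cite{balani} observed that the right quantity to compress is the \emph{increment} of a player's strategy over a round. Their method, \textsf{C-PEARL-SGD}, needs neither reference vectors nor error feedback. With exact gradients it converges linearly for every condition number $\kappa$, provided that the compressor is unbiased.

Many popular compressors, including Top-$k$ and the scaled sign, are biased. There is reason to hope that increment sharing could accommodate them. Contractive biased compressors are safe for minimization on one machine, and the standard divergence example with several machines uses local gradients that do not vanish at the solution \cite{biased}. In MpFL, every player's gradient does vanish at the equilibrium.

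An elementary estimate shows that a relative bias below $1/\sqrt\kappa$ is harmless, and it is easy to cause divergence with larger errors if they can be chosen adversarially. However, the bias of a given compressor is a fixed function of its input, and that function may have useful structure. In this work we find, for each compressor that commutes with scaling, the condition number at which increment sharing stops working.

\subsection{Main contributions}
The following results concern compressors that commute with scaling and have bounded second moment. The games satisfy the assumptions of \cite{balani} and may have any number of players.

\smallskip\noindent$\diamond$ \textbf{A threshold for each compressor.}
We define the defect $\delta$ of a compressor. The method converges linearly if $\kappa<\delta^{-2}$ (Theorem~\ref{thm:upper}). If $\kappa>\delta^{-2}+4$, its worst-case error does not decrease under any preset step-sizes at most $2/\ell$ and any number of local steps (Theorem~\ref{thm:lower}).

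\smallskip\noindent$\diamond$ \textbf{Unbiasedness is necessary up to preconditioning.}
A compressor works for all $\kappa$ exactly when its mean is a symmetric positive definite linear map (Corollary~\ref{cor:all}).

\smallskip\noindent$\diamond$ \textbf{The largest tolerable bias.}
In dimension $d\ge2$, a compressor that works at condition number $\kappa$ has relative bias $O(\log d/\sqrt\kappa)$ after the best positive definite correction (Theorem~\ref{thm:linear}). We construct a compressor with bias $\Omega(\min\{1,\log d/\sqrt\kappa\})$ that converges at the rate of an unbiased one, up to constants (Theorem~\ref{thm:KP}). Thus the elementary bound $1/\sqrt\kappa$ can be exceeded by a factor of order $\log d$, and by no more.

\section{Multiplayer Federated Learning and Increment Sharing}

\noindent\textbf{Games.}
Player $i\in[n]$ controls $x^i\in\R^d$ and minimizes $f_i(x^i;x^{-i})$. Write $\vx=(x^1,\dots,x^n)$ and $F(\vx)=(\nabla f_i(x^i;x^{-i}))_{i\in[n]}$, where each gradient is taken in the player's own strategy. Norms are Euclidean unless a subscript says otherwise.

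For $0<\mu\le\ell$, let $\cG(\mu,\ell)$ be the class of games, with any $n$, that have the following properties. Each $f_i(\cdot;x^{-i})$ is convex and $L_i$-smooth, with $L_{\max}=\max_iL_i\le\ell$. There is an equilibrium $\vx_\star$ such that, for all $\vx$,
\begin{equation}\label{eq:class}
\ip{F(\vx)}{\vx-\vx_\star}\ge\mu\|\vx-\vx_\star\|^2,
\qquad
\ip{F(\vx)}{\vx-\vx_\star}\ge\tfrac1\ell\|F(\vx)\|^2 .
\end{equation}
These are the assumptions (CVX), (SM), (QSM) and (SCO) of \cite{balani}. We set $\kappa=\ell/\mu$.

\medskip\noindent\textbf{The algorithm.}
Let $\vx_p$ be the synchronized strategy at the start of round $p$. Player $i$ sets $\widetilde x^i_{\tau p}=x^i_p$ and computes
\[
\widetilde x^i_{k+1}=\widetilde x^i_k-\gamma_k\nabla f_i(\widetilde x^i_k;x_p^{-i}),
\qquad k=\tau p,\dots,\tau(p+1)-1 .
\]
The round ends with
\begin{equation}\label{eq:alg}
x^i_{p+1}=x^i_p+\cQ(u^i_p),\qquad u^i_p=\widetilde x^i_{\tau(p+1)}-x^i_p ,
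\end{equation}
where all applications of the compressor $\cQ$ are independent. This is \textsf{C-PEARL-SGD} with exact gradients. It is also \textsf{C-PEARL-SVRG} with one data point per player, so our lower bound covers both compressed methods of \cite{balani}.

\subsection{Assumptions on the compressor}

\begin{assumption}\label{ass:Q}
$\cQ$ is a measurable, possibly random map on $\R^d$. For all $s\in\R$ and $g\in\R^d$, the vectors $\cQ(sg)$ and $s\cQ(g)$ have the same law. For some $\sigma>0$, we have $\E\|\cQ(g)\|^2\le\sigma^2\|g\|^2$ for all $g$.
\end{assumption}

Every compressor below is assumed to satisfy Assumption~\ref{ass:Q}. Its \emph{mean map} is $m(g)=\E\,\cQ(g)$. Thus $m(sg)=s\,m(g)$ and $\|m(g)\|\le\sigma\|g\|$, but $m$ need not be additive or continuous. An unbiased compressor with variance parameter $\omega$ has $m(g)=g$ and $\sigma^2=1+\omega$.

\begin{definition}
$\cQ$ \emph{tolerates} $\kappa$ if, for some $\tau$ and some sequence $\gamma_k\in(0,2/\ell]$,
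\[
\sup\ \frac{\E\|\vx_R-\vx_\star\|^2}{\|\vx_0-\vx_\star\|^2}\longrightarrow0\qquad(R\to\infty),
\]
where the supremum is over games in $\cG(\mu,\ell)$ and initial points $\vx_0\ne\vx_\star$.
\end{definition}

By rescaling the objectives, this property depends on $\mu$ and $\ell$ only through $\kappa$.

\section{Two Measures of Bias}

The first measure compares the compressor with an unbiased one after the best fixed preconditioning.

\begin{definition}
The \emph{relative bias} of $\cQ$ is $b(\cQ)=\inf_{A\succ0}\sup_{\|g\|=1}\|A\,m(g)-g\|$, where $A$ ranges over symmetric positive definite matrices.
\end{definition}

The second measure lets the analysis use a convex function that need not be quadratic.

\begin{definition}
An \emph{$\eps$-potential} for $\cQ$ is a convex function $\phi\colon\R^d\to\R$ with Lipschitz gradient such that
\begin{equation}\label{eq:pot}
\bigl|\ip{\nabla\phi(x)}{m(g)}-\ip xg\bigr|\le\eps\|x\|\|g\|\qquad\text{for all }x,g\in\R^d .
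\end{equation}
The \emph{defect} $\delta(\cQ)$ is the infimum of the $\eps$ for which an $\eps$-potential exists.
\end{definition}

\begin{proposition}\label{prop:basic}
We have $\delta(\cQ)\le b(\cQ)\le1$. Moreover, if $g_1,\dots,g_N$ are not all zero and $\sum_jm(g_j)=0$, then
\begin{equation}\label{eq:stall}
\delta(\cQ)\ge\frac{\|\sum_jg_j\|}{\sum_j\|g_j\|}.
\end{equation}
\end{proposition}
\begin{proof}
Taking $\phi(x)=\frac12\ip x{Ax}$ gives $\delta\le b$, and letting $A\to0$ gives $b\le1$. For \eqref{eq:stall}, sum \eqref{eq:pot} over $g=g_j$ at the point $x=\sum_jg_j$.
\end{proof}

Inequality \eqref{eq:stall} describes the simplest way to fail. A player who receives the gradients $g_1,\dots,g_N$ in turn does not move on average, even though their sum is nonzero.

\section{Convergence Guarantees and Lower Bounds}\label{sec:main}

The results of this section are proved in Appendix~\ref{app:proofs}.

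\subsection{The threshold}

\begin{theorem}\label{thm:upper}
Let $\phi$ be an $\eps$-potential for $\cQ$ with $L_\phi$-Lipschitz gradient, and suppose that $\zeta:=1-\eps\sqrt\kappa>0$. If
\[
0<\gamma_k\equiv\gamma\le\frac{\zeta}{\tau L_\phi\sigma^2\ell+(\tau-1)L_{\max}\sqrt\kappa},
\]
then on every game in $\cG(\mu,\ell)$ the iterates \eqref{eq:alg} satisfy
\[
\E\|\vx_R-\vx_\star\|^2\le\frac{L_\phi^2\sigma^2}{(1-\eps)^2}\Bigl(1-\frac{\gamma\tau\mu\zeta}{L_\phi}\Bigr)^R\|\vx_0-\vx_\star\|^2 .
\]
In particular, $\cQ$ tolerates every $\kappa<\delta(\cQ)^{-2}$.
\end{theorem}

For an unbiased compressor we can take $\phi=\frac12\|\cdot\|^2$ and $\eps=0$. The step-size and contraction rate then agree with those of \cite{balani} up to constants. Our main result is that this argument is essentially the only possible one.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa>\delta(\cQ)^{-2}+4$. Fix $\tau,R\ge1$, step-sizes $\gamma_k\in(0,2/\ell]$ and $\xi\in(0,1)$. There are a game in $\cG(\mu,\ell)$, with $F$ Lipschitz continuous, and a point $\vx_0\ne\vx_\star$ such that
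\[
\mathbb P\bigl(\|\vx_R-\vx_\star\|\ge(1-\xi)\|\vx_0-\vx_\star\|\bigr)\ge1-\xi .
\]
In particular, $\cQ$ does not tolerate $\kappa$.
\end{theorem}

The game and its number of players depend on the parameters fixed in the theorem, including $R$. The proof has three steps. First, if there is no good potential, linear programming duality yields a stationary population of players whose gradients correlate with their positions. Second, we maintain this population for arbitrary step-sizes and in the presence of compression noise. This costs the additive constant $4$. Third, we embed the population in a finite game.

\subsection{Which biases are tolerable}

The defect can be smaller than the relative bias, but only by a logarithmic factor.

\begin{theorem}\label{thm:linear}
Every compressor satisfies $\delta(\cQ)\le b(\cQ)\le60\log_2(2d)\,\delta(\cQ)$.
\end{theorem}

\begin{corollary}\label{cor:all}
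$\cQ$ tolerates every $\kappa\ge1$ if and only if its mean map is linear, symmetric and positive definite.
\end{corollary}

We next show that the logarithm is needed. For $r>1$, let
\[
J_r(g)=\nabla\tfrac12\|g\|_r^2=\|g\|_r^{2-r}\bigl(\operatorname{sign}(g_j)|g_j|^{r-1}\bigr)_{j\in[d]},\qquad J_r(0)=0 .
\]

\begin{theorem}\label{thm:KP}
Let $d\ge2$ and $\kappa\ge1$. Put $\theta=1/(16\max\{\sqrt\kappa,\ln d\})$ and $1/r=1/2+\theta$. Let $\cQ_0$ be an unbiased compressor with variance parameter $\omega$, and define $\cQ(g)=\cQ_0(J_r(g))$. Then
\[
b(\cQ)\ge\frac1{17}\min\Bigl\{1,\frac{\ln d}{\sqrt\kappa}\Bigr\}.
\]
Nevertheless, Theorem~\ref{thm:upper} applies to $\cQ$ with $\zeta\ge1/2$, $L_\phi=3$ and $\sigma^2=2(1+\omega)$.
\end{theorem}

This compressor sends messages of the same size as $\cQ_0$. With $\tau=1$, it contracts by a factor $1-\Omega(1/((1+\omega)\kappa))$ per round, as $\cQ_0$ does.

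\begin{corollary}\label{cor:max}
For all $d\ge2$ and $\kappa\ge1$,
\[
\frac1{17}\min\Bigl\{1,\frac{\ln d}{\sqrt\kappa}\Bigr\}\le\sup\{b(\cQ):\cQ\text{ tolerates }\kappa\}\le\min\Bigl\{1,\frac{85\log_2(2d)}{\sqrt\kappa}\Bigr\}.
\]
\end{corollary}

\section{Standard Compressors}

Table~\ref{tab} applies the threshold to common compressors. Its last column follows from Theorem~\ref{thm:lower}, and we verify the defects below.

\begin{table}[h]
\centering
\caption{Defects for $d\ge2$. By Theorem~\ref{thm:upper}, each compressor tolerates all $\kappa<\delta^{-2}$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
\textbf{Compressor}&\textbf{Defect $\delta$}&\textbf{Does not tolerate}\\
\midrule
Fixed-probability sampling&$0$&(tolerates all $\kappa$)\\
Top-$k$, $k<d$&$\sqrt{1-k/d}$&$\kappa>d/(d-k)+4$\\
Scaled sign&$\ge1/\sqrt2$&$\kappa>6$\\
Magnitude-proportional sampling&$\ge1/(2+\sqrt2)$&$\kappa\ge16$\\
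Deterministic, $B$ bits and a real scale&$\ge\frac15\,2^{-B/(d-1)}$&$\kappa>25\cdot4^{B/(d-1)}+4$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Fixed-probability sampling.}
Keep coordinate $j$ with a fixed positive probability and do not rescale it. The mean is a positive diagonal matrix, so $\delta=b=0$.

\paragraph{Top-$k$.}
Keep the $k$ entries of largest magnitude, breaking ties by index. Taking $A=I$ gives $b\le\sqrt{1-k/d}$. Let $g_\pm$ equal $1$ on the first $k$ coordinates and $\pm1$ on the others. Then $m(g_+)+m(-g_-)=0$, so \eqref{eq:stall} gives $\delta\ge\sqrt{1-k/d}$. In particular, Top-$k$ with $k\le d/2$ fails for every $\kappa>6$.

\paragraph{Scaled sign.}
Here $\cQ(g)=d^{-1}\|g\|_1\operatorname{sign}(g)$. Apply \eqref{eq:stall} to $e_1+s\mathbf1$ and $-(e_2+s\mathbf1)$, and let $s\downarrow0$.

\paragraph{Magnitude-proportional sampling.}
Here $\cQ(g)=g_je_j$ with probability $|g_j|/\|g\|_1$ \cite{biased}. Apply \eqref{eq:stall} to $e_1$, $e_2$ and $-2(e_1+e_2)$.

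\paragraph{Deterministic quantizers.}
Suppose that $\cQ$ is deterministic and takes values in $2^B$ lines through the origin. Let $s<\frac122^{-B/(d-1)}$. By comparing volumes, the ball of radius $1/2$ in $\R^{d-1}$ contains more than $2^B$ points at mutual distance at least $s$. Lift them to the upper unit hemisphere. Two of the lifted points, $g$ and $g'$, are mapped into the same line, so $m(ag)+m(a'g')=0$ for some $(a,a')\ne(0,0)$. Their angle is at most $\pi/3$ and their distance is at least $s$, so the sine of their angle is at least $\sqrt3s/2$. Hence $\|ag+a'g'\|\ge\frac{\sqrt3}4s(|a|+|a'|)$, and \eqref{eq:stall} gives the stated bound. Such a quantizer therefore needs $B\ge\frac{d-1}2\log_2\kappa-O(d)$ bits to tolerate $\kappa$.

\section{Conclusion}

For compressors that commute with scaling, the defect determines the range of increment sharing up to an additive $4$ in the condition number. The unbiasedness assumption of \cite{balani} can be weakened to unbiasedness after a positive definite linear correction. If the guarantee is to cover all condition numbers, it cannot be weakened further.

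The lower bound uses many players, and it uses the fact that \eqref{eq:class} compares points only with $\vx_\star$. We make no claim about a bounded number of players, globally monotone games, adaptive step-sizes or methods with memory.

\appendix
\section*{Appendix}
Appendix~\ref{app:related} discusses earlier work and the origin of our tools. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:main}.

\section{Related Works}\label{app:related}

\paragraph{Biased compression.}
The closest work is \cite{balani}, which treats the same algorithm and assumptions for unbiased compressors. For smooth minimization, sufficient conditions on biased gradients appear in \cite{ajal,biased}. Divergence examples for particular biased methods appear in \cite{biased,EF,muon}. The usual remedy is error feedback, which requires memory. It is analyzed tightly for minimization in \cite{tightEF} and applied to variational inequalities in \cite{masha}. We are not aware of an earlier condition that is necessary for each individual compressor, or of an earlier dependence of the tolerable bias on $\log d$.

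\paragraph{Dissipativity and convex order.}
Our potentials are storage functions in the sense of Willems \cite{willems}. Obtaining a converse by averaging over many copies of a system is in the spirit of the lossless S-procedure of Megretski and Treil \cite{MT}. The coupling in Lemma~\ref{lem:script} is motivated by Strassen's description of the convex order \cite{strassen}, although we construct it explicitly.

\paragraph{Twisted Hilbert spaces.}
Condition \eqref{eq:pot} forces the inverse of $\nabla\phi$ to be almost additive. Almost additive maps that are far from linear underlie the twisted Hilbert spaces of Enflo, Lindenstrauss and Pisier \cite{ELP} and of Kalton and Peck \cite{KP}. The doubling argument in the proof of Theorem~\ref{thm:linear} comes from that theory, and the Gaussian projection follows Maurey's extension theorem \cite{maurey}. We adapt them to obtain a symmetric positive definite approximation. The derivative of $J_r$ with respect to $r$ at $r=2$ is, up to sign, the Kalton--Peck map $g\mapsto(g_j\ln(|g_j|/\|g\|))_j$, and Theorem~\ref{thm:KP} is a version of their example.

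\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

By \eqref{eq:pot} at $x=0$, the vector $\nabla\phi(0)$ is orthogonal to the range of $m$. After subtracting an affine function, we may therefore assume that $\phi(0)=0$ and $\nabla\phi(0)=0$. Taking $g=x$ in \eqref{eq:pot} gives $\sigma\|\nabla\phi(x)\|\ge(1-\eps)\|x\|$. Convexity and smoothness then give
\begin{equation}\label{eq:sandwich}
\frac{(1-\eps)^2}{2L_\phi\sigma^2}\|x\|^2\le\frac{\|\nabla\phi(x)\|^2}{2L_\phi}\le\phi(x)\le\frac{L_\phi}2\|x\|^2 .
\end{equation}

Translate so that $\vx_\star=0$, and let $\Psi(\vx)=\sum_i\phi(x^i)$. Consider a round that starts at $\vx$ and ends at $\vx^+$. Put $\mathbf g=F(\vx)$ and $\eta=\gamma\tau$. The increment of player $i$ is $-\eta\bar g^i$, where $\bar g^i$ is the average of its $\tau$ local gradients.

If $\tau>1$, then $\gamma L_{\max}\le1$, so local gradient descent does not increase the gradient norm. For every $\tau$ we thus have
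\[
\|\bar g^i\|\le\|g^i\|,\qquad\|\bar g^i-g^i\|\le\tfrac12(\tau-1)\gamma L_{\max}\|g^i\| .
\]
Smoothness of $\phi$, \eqref{eq:pot} and the Cauchy--Schwarz inequality give
\[
\E\Psi(\vx^+)\le\Psi(\vx)-\eta\ip\vx{\mathbf g}+\eta\bigl(\eps+\tfrac12(\tau-1)\gamma L_{\max}\bigr)\|\vx\|\|\mathbf g\|+\tfrac12L_\phi\eta^2\sigma^2\|\mathbf g\|^2 .
\]
By \eqref{eq:class}, $\|\vx\|\|\mathbf g\|\le\sqrt\kappa\ip\vx{\mathbf g}$ and $\|\mathbf g\|^2\le\ell\ip\vx{\mathbf g}$. The step-size condition now yields
\[
\E\Psi(\vx^+)\le\Psi(\vx)-\tfrac12\eta\zeta\ip\vx{\mathbf g}\le\Bigl(1-\frac{\eta\mu\zeta}{L_\phi}\Bigr)\Psi(\vx).
\]
Iterating and applying \eqref{eq:sandwich} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose first that a unit vector $e$ is orthogonal to the range of $m$. Take $F(\vx)=\mu\vx$ and start every player at $e$. The players evolve independently, and $\E\ip{x^i_R}e=1$. Hence $\E\|x_R^i\|^2\ge1$, and the theorem follows from the law of large numbers as $n\to\infty$. From now on, we assume that the range of $m$ spans $\R^d$.

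\subsubsection{A dual certificate}

\begin{lemma}\label{lem:dual}
Let $0<\eps<\delta(\cQ)$. There are a finitely supported random pair $(Y,H)$ in $\R^d\times\R^d$ and a generator $\cL$ of a continuous-time Markov chain on the support of $Y$, such that the law of $Y$ is stationary for $\cL$ and
\begin{equation}\label{eq:cert}
\E[m(H)\mid Y=y]=\sum_{y'}\cL_{yy'}\,y',\qquad
\E\ip YH>\eps\sqrt{\E\|Y\|^2\,\E\|H\|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider unknowns $\phi_y\in\R$ and $v_y\in\R^d$, one pair for each $y\in\R^d$, and the linear inequalities
\begin{align}
\phi_{y'}-\phi_y-\ip{v_y}{y'-y}&\ge0&&(y,y'\in\R^d),\label{eq:lp1}\\
\ip{v_y}{m(g)}&\ge\ip yg-\tfrac\eps2(\|y\|^2+\|g\|^2)&&(y,g\in\R^d).\label{eq:lp2}
\end{align}
We claim that some finite subsystem is infeasible. Suppose otherwise.

Adding a constant to all $\phi_y$ preserves the inequalities, so we may impose $\phi_0=0$. Choose $g_1,\dots,g_d$ such that the vectors $m(g_j)$ form a basis. The inequalities \eqref{eq:lp2} with $g=\pm g_j$ bound $v_y$, and \eqref{eq:lp1} gives $\ip{v_0}y\le\phi_y\le\ip{v_y}y$. Thus finitely many inequalities confine each pair $(\phi_y,v_y)$ to a compact set. By Tychonoff's theorem, the whole system has a solution.

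By \eqref{eq:lp1}, the function $\phi(y)=\phi_y$ is convex and $v_y\in\partial\phi(y)$. Replace $g$ by $sg$ in \eqref{eq:lp2} and optimize over $s\in\R$. This shows that $v=v_y$ satisfies
\begin{equation}\label{eq:sub}
|\ip v{m(g)}-\ip yg|\le\eps\|y\|\|g\|\qquad\text{for all }g .
\end{equation}
For a finite convex function on $\R^d$, the set $\partial\phi(y)$ is the closed convex hull of the limits of gradients at points of differentiability tending to $y$ \cite[Theorem~25.6]{rock}. Hence \eqref{eq:sub} holds for every $v\in\partial\phi(y)$. Using $g_1,\dots,g_d$ again, we obtain $\|v\|\le C\|y\|$ for all such $v$, with $C$ independent of $y$. In particular, $0\in\partial\phi(0)$.

Let $\phi^s$ be the Moreau envelope of $\phi$ with parameter $s>0$. It is convex with Lipschitz gradient. For each $x$, the vector $v=\nabla\phi^s(x)$ belongs to $\partial\phi(y)$, where $y=x-sv$ is the proximal point of $x$. The proximal map is nonexpansive and fixes $0$, so $\|y\|\le\|x\|$ and $\|x-y\|\le sC\|x\|$. By \eqref{eq:sub}, $\phi^s$ is an $(\eps+sC)$-potential. For small $s$ this contradicts $\eps<\delta(\cQ)$, which proves the claim.

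Apply Farkas' lemma to an infeasible finite subsystem. It gives multipliers $c_{yy'}\ge0$ for \eqref{eq:lp1} and $w_{yg}\ge0$ for \eqref{eq:lp2} such that, for each $y$,
\[
\sum_{y'}c_{yy'}=\sum_{y'}c_{y'y},\qquad
\sum_{y'}c_{yy'}(y'-y)=\sum_gw_{yg}\,m(g),
\]
and such that
\[
\sum_{y,g}w_{yg}\Bigl(\ip yg-\tfrac\eps2(\|y\|^2+\|g\|^2)\Bigr)>0 .
\]
Since $m(0)=0$, these relations survive a small increase of $w_{y0}$ at each point $y$ of the subsystem. We may thus assume that $\pi_y:=\sum_gw_{yg}>0$ at all these points, and rescale so that $\sum_y\pi_y=1$.

Let $(Y,H)$ have law $w$, and let $\cL$ have jump rates $\cL_{yy'}=c_{yy'}/\pi_y$ for $y'\ne y$. The first relation says that $\pi$ is stationary. The other two, with the arithmetic--geometric mean inequality, give \eqref{eq:cert}.
\end{proof}

\subsubsection{A population that makes no progress}

A \emph{script} is a square-integrable random tuple $(X_0,(\lambda_p,a_p)_{p<R})$ with $X_0,a_p\in\R^d$ and $\lambda_p\in\{0,\ell/2\}$, independent of the compressor's randomness. It defines the trajectory $X_0,\dots,X_R$ of a single player who runs \eqref{eq:alg} and uses the gradient $z\mapsto\lambda_pz+a_p$ throughout round $p$. We write $G_p=\lambda_pX_p+a_p$. By Assumption~\ref{ass:Q}, all iterates of this player, including the local ones, are square-integrable.

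\begin{lemma}\label{lem:script}
Under the hypotheses of Theorem~\ref{thm:lower}, there is a script such that the means $\E X_0,\dots,\E X_{R-1}$ are distinct, $\E\|X_R\|^2\ge\E\|X_0\|^2$, and
\begin{equation}\label{eq:strict}
\E\ip{G_p}{X_p}>\max\bigl\{\mu\,\E\|X_p\|^2,\ \E\|G_p\|^2/\ell\bigr\}\qquad\text{for all }p<R .
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eps\in(0,\delta(\cQ))$ with $\eps^2(\kappa-4)>1$, and put $\alpha=1-4/\kappa>0$. Take $(Y,H)$ and $\cL$ from Lemma~\ref{lem:dual}. Multiplying $H$ and $\cL$ by the same positive number preserves \eqref{eq:cert}, so we may assume that $\E\|H\|^2=\eps^2\ell^2\,\E\|Y\|^2$. Then $\E\ip YH>\eps^2\ell\,\E\|Y\|^2$, which implies
\begin{equation}\label{eq:signal}
\alpha\,\E\ip YH>\mu\,\E\|Y\|^2,\qquad\E\ip YH>\E\|H\|^2/\ell .
\end{equation}

Let $\eta_p=\sum_k\gamma_k$ and $\beta_p=1-\prod_k(1-\gamma_k\ell/2)$, where $k$ runs over round $p$. Since $\gamma_k\le2/\ell$, we have $0<\beta_p\le\eta_p\ell/2$. The matrix
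\[
P_p=(I-\alpha\eta_p\cL)^{-1}=\int_0^\infty e^{-s}e^{s\alpha\eta_p\cL}\,ds
\]
is stochastic and preserves the law of $Y$. Construct a Markov chain $Y_0,\dots,Y_R$ backwards: give $Y_R$ the law of $Y$, and draw $Y_p$ from the row of $P_p$ indexed by $Y_{p+1}$. Every $Y_p$ has the law of $Y$. Writing $V(y)=\E[m(H)\mid Y=y]$, the identity $P_p(I-\alpha\eta_p\cL)=I$ and \eqref{eq:cert} give
\begin{equation}\label{eq:back}
\E[Y_p-\alpha\eta_pV(Y_p)\mid Y_{p+1}]=Y_{p+1}.
\end{equation}

We define the script recursively, starting from $X_0=Y_0$. Put $W_p=X_p-Y_p$. In round $p$, use fresh randomness to choose one of three gradients.
\begin{enumerate}
\item With probability $\alpha$, use a constant $H_p$ drawn from the law of $H$ given $Y=Y_p$.
\item With probability $2/\kappa$, use $z\mapsto\frac\ell2(z-Y_p)$.
\item With probability $2/\kappa$, use the constant $-(\beta_p/\eta_p)W_p'$, where $W_p'$ is a fresh sample from the conditional law of $W_p$ given $Y_p$.
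\end{enumerate}
The third choice uses only the law of $W_p$, so the script is independent of the actual compression noise. The increments before compression are $-\eta_pH_p$, $-\beta_pW_p$ and $\beta_pW'_p$, respectively.

We claim that $\E[X_p\mid Y_p]=Y_p$ for all $p$. This is true for $p=0$, so assume it for some $p<R$. Given $Y_p$, the mean displacements in the second and third choices cancel, because $m$ is odd and $W_p'$ has the same conditional law as $W_p$. Therefore
\[
\E[X_{p+1}\mid Y_p]=Y_p-\alpha\eta_pV(Y_p).
\]
The vector $X_{p+1}$ depends only on $Y_0,\dots,Y_p$ and fresh randomness. By the Markov property, it is conditionally independent of $Y_{p+1}$ given $Y_p$. The claim for $p+1$ now follows from \eqref{eq:back}.

Since $\E[W_p\mid Y_p]=0$, we obtain
\begin{align*}
\E\|X_p\|^2&=\E\|Y\|^2+\E\|W_p\|^2,\\
\E\ip{G_p}{X_p}&=\alpha\,\E\ip YH+\mu\,\E\|W_p\|^2,\\
\E\|G_p\|^2&\le\alpha\,\E\|H\|^2+\mu\ell\,\E\|W_p\|^2 .
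\end{align*}
The third choice contributes nothing to the second line, because $W_p'$ is conditionally centered and conditionally independent of $X_p$. The last line uses $\beta_p/\eta_p\le\ell/2$. These relations and \eqref{eq:signal} prove \eqref{eq:strict}. The first relation at $p=R$ gives $\E\|X_R\|^2\ge\E\|X_0\|^2$.

It remains to separate the means, which so far all equal $\E Y$. Choose $g_0$ with $m(g_0)\ne0$ and a small $t>0$. With probability $1/2$, replace the whole script by one that starts at $0$ and uses the constant gradient $tg_0$ in every round. The new means are
\[
\tfrac12\E Y-\tfrac t2\,m(g_0)\sum_{q<p}\eta_q ,
\]
and these are distinct. The replacement script contributes $O(t^2)$ to each second moment, so \eqref{eq:strict} persists for small $t$. It starts at $0$, so the inequality $\E\|X_R\|^2\ge\E\|X_0\|^2$ also persists.
\end{proof}

\subsubsection{From the population to a game}

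We now build a game with $\vx_\star=0$ in which, with high probability, the players follow independent copies of this script. Each player will read the current round from the average strategy of the others.

For $\nu\ge0$, call a pair $(\vx,\mathbf f)$ \emph{$\nu$-valid} if
\[
\ip{\mathbf f}\vx\ge\max\{\mu\|\vx\|^2,\|\mathbf f\|^2/\ell\}+\nu\|\vx\|^2 .
\]
This condition is convex in $\mathbf f$ and implies $\|\mathbf f\|\le\ell\|\vx\|$. Since $\kappa>4$, the pair $(\vx,\frac\ell2\vx)$ is $\frac\ell4$-valid. By \eqref{eq:strict}, we can fix $\nu\in(0,\ell/4]$ such that \eqref{eq:strict} remains true when $2\nu\,\E\|X_p\|^2$ is added to its right side.

\paragraph{Definition of the game.}
We choose constants $\rho,c>0$ below, independently of $n$. Draw $n$ independent scripts $(X_0^i,(\lambda^i_p,a^i_p)_{p<R})$. Let $\Pi$ be the projection onto the ball of radius $r_n=c\sqrt n$ centered at $0\in\R^d$. Define
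\[
\Delta^i_p(z)=a_p^i-\bigl(\tfrac\ell2-\lambda^i_p\bigr)\Pi z,\qquad
\Gamma_p(\vx)=\bigl(\tfrac\ell2x^i+\Delta_p^i(x^i)\bigr)_{i\in[n]} .
\]
The map $\Gamma_p$ is $\frac\ell2$-Lipschitz. Its $i$-th block equals the scripted gradient when $\|x^i\|\le r_n$. Assume for now that all $\|a^i_p\|\le\ell r_n/2$, so that $\|\Delta_p^i(z)\|\le\ell r_n$ for every $z$.

For $p<R$, let $S_p$ be the set of $\vx\in\R^{nd}$ such that
\[
(\vx,\Gamma_p(\vx))\text{ is $2\nu$-valid},\qquad
\|\vx\|^2\ge\tfrac n2\E\|X_p\|^2,\qquad
\Bigl\|\frac1n\sum_ix^i-\E X_p\Bigr\|\le\rho ,
\]
and define
\[
\chi_p(\vx)=\min\Bigl\{1,\max\Bigl\{0,\,2-\frac{\operatorname{dist}(\vx,S_p)}{\rho\sqrt n}\Bigr\}\Bigr\}.
\]
We choose $\rho$ small enough that the following two properties hold for all $n$.
\begin{enumerate}
\item[(a)] At each point, at most one $\chi_p$ is positive. Indeed, $\chi_p(\vx)>0$ places the average of the $x^i$ within $3\rho$ of $\E X_p$, and these means are distinct.
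\item[(b)] If $\chi_p(\vx)>0$, then $(\vx,\Gamma_p(\vx))$ is $\nu$-valid. Indeed, some $\vx'\in S_p$ satisfies $\|\vx-\vx'\|\le2\rho\sqrt n=O(\rho)\|\vx'\|$, since $\E\|X_p\|^2>0$ by \eqref{eq:strict}. As $\Gamma_p$ is $\frac\ell2$-Lipschitz and $\|\Gamma_p(\vx')\|\le\ell\|\vx'\|$, each term in the definition of validity changes by $O(\rho\ell)\|\vx'\|^2$.
\end{enumerate}
Set $c=\nu\rho/(4R\ell)$, so that $c\le\rho$. Let $\vx^{[i]}$ denote $\vx$ with its $i$-th block replaced by $0$, and define
\[
F_i(\vx)=\tfrac\ell2x^i+\sum_{p<R}\chi_p(\vx^{[i]})\,\Delta^i_p(x^i).
\]

\paragraph{The game belongs to $\cG(\mu,\ell)$.}
The map $F$ is Lipschitz, since the $\chi_p$ and $\Delta_p^i$ are bounded and Lipschitz. For fixed $x^{-i}$, property (a) shows that $F_i$ has the form
\[
z\mapsto a+\lambda\Pi z+\tfrac\ell2(z-\Pi z),\qquad 0\le\lambda\le\ell/2 .
\]
Both $\Pi$ and $I-\Pi$ are gradients of convex functions. Hence $F_i$ is the gradient of a convex, $\frac\ell2$-smooth function, which we take as $f_i(\cdot;x^{-i})$.

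Let $\widehat F$ be defined like $F$, but with $\chi_p(\vx)$ in place of $\chi_p(\vx^{[i]})$. By (a), (b) and convexity, $(\vx,\widehat F(\vx))$ is $\nu$-valid for every $\vx$. Each $\chi_p$ is $1/(\rho\sqrt n)$-Lipschitz, so
\[
\|F_i(\vx)-\widehat F_i(\vx)\|\le R\,\frac{\|x^i\|}{\rho\sqrt n}\,\ell r_n=\frac\nu4\|x^i\| .
\]
Replacing $\widehat F$ by $F$ therefore changes $\ip{\widehat F(\vx)}\vx$ by at most $\frac\nu4\|\vx\|^2$. It changes $\|\widehat F(\vx)\|^2/\ell$ by at most $(\frac\nu2+\frac{\nu^2}{16\ell})\|\vx\|^2\le\frac{3\nu}4\|\vx\|^2$. Thus $(\vx,F(\vx))$ is $0$-valid for every $\vx$. This is \eqref{eq:class} with $\vx_\star=0$, and it implies $F(0)=0$.

\paragraph{The algorithm follows the scripts.}
Run the $n$ scripts with independent compression noise, and let $\mathbf X_p=(X_p^i)_{i\in[n]}$. The maximum norm of $n$ independent copies of a square-integrable vector is $o(\sqrt n)$ in probability. Together with the law of large numbers, this shows that the following events hold simultaneously with probability tending to $1$:
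\begin{itemize}
\item all $\|a^i_p\|\le\ell r_n/2$, and all scripted iterates, including the local ones, have norm at most $r_n$;
\item $\mathbf X_p\in S_p$ for every $p<R$;
\item $\|\mathbf X_R\|\ge(1-\xi)\|\mathbf X_0\|>0$.
\end{itemize}
On these events, $\operatorname{dist}(\mathbf X_p^{[i]},S_p)\le r_n\le\rho\sqrt n$, so $\chi_p(\mathbf X_p^{[i]})=1$ for every $i$ and every $p<R$. The local gradients of the game in round $p$ therefore equal the scripted ones. By induction, \eqref{eq:alg} started at $\vx_0=\mathbf X_0$, with the same compression noise, gives $\vx_p=\mathbf X_p$ for all $p\le R$.

For large $n$, some realization of the scripts gives these events conditional probability at least $1-\xi$. That realization satisfies the assumed bound on the $a_p^i$, and it defines the required game and initial point. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

The first inequality is in Proposition~\ref{prop:basic}. Put $\Lambda=\log_2(2d)$. Since $b\le1$, it suffices to prove that $b\le60\eps\Lambda$ whenever $\delta<\eps\le1/(60\Lambda)$.

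Start from a potential with parameter smaller than $\eps$. Replacing $\phi(x)$ by $\frac12(\phi(x)+\phi(-x))$ preserves \eqref{eq:pot}, and adding $\frac s2\|x\|^2$ increases the parameter by at most $s\sigma$. Hence there is an even, strongly convex $\eps$-potential $\phi$. The inverse $h=(\nabla\phi)^{-1}$ is an odd bijection. It is the gradient of a convex function and is $K$-Lipschitz for some $K$. Condition \eqref{eq:pot} becomes
\begin{equation}\label{eq:h}
|\ip y{m(g)}-\ip{h(y)}g|\le\eps\|h(y)\|\|g\| .
\end{equation}

Let $y=\sum_jt_jy_j$ and $e=h(y)-\sum_jt_jh(y_j)$. The term $\ip y{m(g)}$ is linear in $y$, so \eqref{eq:h} gives $\|e\|\le\eps(\|h(y)\|+\sum_j|t_j|\|h(y_j)\|)$. Using $\|h(y)\|\le\|e\|+\sum_j|t_j|\|h(y_j)\|$ and $\eps\le1/3$, we obtain
\begin{equation}\label{eq:quasi}
\Bigl\|h\Bigl(\sum_jt_jy_j\Bigr)-\sum_jt_jh(y_j)\Bigr\|\le3\eps\sum_j|t_j|\|h(y_j)\| .
\end{equation}

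\paragraph{Step 1: Gaussian sums.}
Fix $2^J$ vectors $y_j$ and weights $c_j>0$. Let the $Z_j$ be independent standard Gaussian variables. For a dyadic block $I$ of indices, put
\[
T_I=\sum_{j\in I}Z_jc_jy_j,\qquad
D_I=\sum_{j\in I}Z_jc_jh(y_j)-h(T_I),\qquad
s_I^2=\sum_{j\in I}c_j^2\|h(y_j)\|^2 .
\]
We claim that $\|D_I\|_{L^2}\le\beta_ts_I$ whenever $|I|=2^t$, where $\beta_t=(1+5\eps)^{t+1}-1$.

The case $t=0$ follows from \eqref{eq:quasi}. Suppose that $I$ has halves $I'$ and $I''$ of size $2^t$. Then
\[
D_I=D_{I'}+D_{I''}+\bigl(h(T_{I'})+h(T_{I''})-h(T_I)\bigr).
\]
The first two terms are independent, and they are centered because $h$ is odd. Their sum therefore has $L^2$ norm at most $\beta_ts_I$. By induction, $\|h(T_{I'})\|_{L^2}\le(1+\beta_t)s_{I'}$, and likewise for $I''$. By \eqref{eq:quasi}, the last term has $L^2$ norm at most
\[
3\eps(1+\beta_t)(s_{I'}+s_{I''})\le5\eps(1+\beta_t)s_I .
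\]
This proves the claim.

\paragraph{Step 2: approximation at finitely many points.}
Let $\mathcal M$ be the compact convex set of symmetric matrices with $0\preceq M\preceq KI$. Suppose that the $y_j$ span $\R^d$, and write $T$ and $D$ for the variables of the full block. Then $T$ has a density. The Jacobian $h'$ exists and belongs to $\mathcal M$ almost everywhere, so $M=\E h'(T)\in\mathcal M$.

Gaussian integration by parts gives $\E[Z_jh(T)]=c_jMy_j$, and hence $\E[Z_jD]=c_j(h(y_j)-My_j)$. By Bessel's inequality and Step 1,
\[
\sum_jc_j^2\bigl(\|h(y_j)-My_j\|^2-\beta_J^2\|h(y_j)\|^2\bigr)\le0 .
\]
Such an $M$ exists for all positive weights, and by compactness for all nonnegative weights. The left side is convex in $M$ and linear in $(c_j^2)_j$. By the minimax theorem, a single $M\in\mathcal M$ satisfies $\|h(y_j)-My_j\|\le\beta_J\|h(y_j)\|$ for every $j$.

\paragraph{Step 3: approximation everywhere.}
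Let $2^J$ be the least power of two that is at least $3d^2$, and put $\beta=\beta_J$. The sets
\[
\{M\in\mathcal M:\|h(y)-My\|\le\beta\|h(y)\|\},\qquad y\in\R^d,
\]
are compact and convex, in a space of dimension $d(d+1)/2$. Any $d(d+1)/2+1$ of them intersect: append a basis of $\R^d$ to the corresponding points, pad the list to length $2^J$, and apply Step 2. By Helly's theorem, some $M$ belongs to all of these sets.

Since $J+1\le\log_2(12d^2)\le4\Lambda$ and $\eps\Lambda\le1/60$, we have
\[
\beta\le e^{20\eps\Lambda}-1\le24\eps\Lambda\le2/5 .
\]
It follows that $\|My\|\ge(1-\beta)\|h(y)\|$ for every $y$. As $h$ vanishes only at $0$, the matrix $M$ is positive definite. For all $y$ and $g$, \eqref{eq:h} now gives
\[
|\ip{My}{M^{-1}m(g)-g}|=|\ip y{m(g)}-\ip{My}g|\le(\eps+\beta)\|h(y)\|\|g\|\le\frac{\eps+\beta}{1-\beta}\|My\|\|g\| .
\]
Taking $A=M^{-1}$ shows that $b\le(\eps+\beta)/(1-\beta)\le42\eps\Lambda$. \qed

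\subsection{Proof of Theorem~\ref{thm:KP}}

The mean of $\cQ$ is $J_r$. Let $1/r'=1/2-\theta$, so that $r'$ is conjugate to $r$ and $2<r'\le4$. We use the standard facts
\[
\|x\|_{r'}\le\|x\|\le d^\theta\|x\|_{r'},\qquad\|g\|_r\le d^\theta\|g\|,\qquad\|J_r(g)\|_{r'}=\|g\|_r .
\]
They give $\|J_r(g)\|\le d^{2\theta}\|g\|$. Since $d^\theta\le e^{1/16}$, Assumption~\ref{ass:Q} holds with $\sigma^2=2(1+\omega)$.

\paragraph{The potential.}
Take $\phi(x)=\frac12\|x\|_{r'}^2$. This convex function is $(r'-1)$-smooth with respect to $\|\cdot\|_{r'}$, so it is $3$-smooth with respect to the Euclidean norm. Normalize $\|x\|_{r'}=\|g\|_r=1$, and put $s_j=|x_j|^{r'}$ and $t_j=|g_j|^r$. Then $\sum_js_j=\sum_jt_j=1$ and
\[
|\ip{J_{r'}(x)}{J_r(g)}-\ip xg|\le\sum_j\bigl|s_j^{1/2+\theta}t_j^{1/2-\theta}-s_j^{1/2-\theta}t_j^{1/2+\theta}\bigr| .
\]
A term vanishes if $s_jt_j=0$. Otherwise, with $z=\frac12|\ln(s_j/t_j)|$, it equals
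\[
2\sqrt{s_jt_j}\,\sinh(2\theta z)\le2\theta\cdot2\sqrt{s_jt_j}\,\sinh z=2\theta|s_j-t_j| ,
\]
by convexity of $\sinh$ on $[0,\infty)$. The sum is therefore at most $4\theta$. Undoing the normalization shows that $\phi$ is an $\eps$-potential with $\eps=4\theta d^\theta$. Our choice of $\theta$ gives $\eps\sqrt\kappa\le e^{1/16}/4<1/2$.

\paragraph{The bias.}
Suppose that $\|AJ_r(g)-g\|\le\beta\|g\|$ for all $g$. Since $J_r(e_j)=e_j$, we have $\operatorname{tr}(A)/d\ge1-\beta$. For $g\in\{\pm1\}^d$ we have $J_r(g)=d^{2\theta}g$, and so $d^{2\theta}\ip g{Ag}/d\le1+\beta$. Averaging over these $g$ gives $d^{2\theta}\operatorname{tr}(A)/d\le1+\beta$. Hence $d^{2\theta}(1-\beta)\le1+\beta$, that is, $\beta\ge\tanh(\theta\ln d)$. Finally, $\theta\ln d=\frac1{16}\min\{1,\ln d/\sqrt\kappa\}$, and $\tanh z\ge16z/17$ for $0\le z\le1/16$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
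By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $\cQ$ tolerates every $\kappa$ exactly when $\delta=0$. By Theorem~\ref{thm:linear}, this is equivalent to $b=0$. A symmetric positive definite mean clearly has $b=0$.

Conversely, suppose that $A_N\succ0$ and $A_Nm(g)\to g$ for every $g$. Taking $g=e_1,\dots,e_d$ shows that the vectors $m(e_j)$ form a basis and that $A_N$ converges to an invertible matrix $A$. This limit is symmetric positive definite, and $m=A^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
The lower bound is Theorem~\ref{thm:KP}. For $\kappa<8$, the upper bound follows from $b\le1$. If $\cQ$ tolerates some $\kappa\ge8$, then Theorem~\ref{thm:lower} gives $\delta\le(\kappa-4)^{-1/2}\le\sqrt{2/\kappa}$. Theorem~\ref{thm:linear} then gives $b\le85\log_2(2d)/\sqrt\kappa$.
\end{proof}

\end{document}
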